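# The Price of Identification-Strategy Robustness: Minimax Rates When Close Comparison Groups Depend on Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Callaway, Dyal, Sant'Anna and Tsyawo (2025) show that a "close" comparison group, one that shares the treated group's pre-treatment outcome distribution, identifies the ATT under difference-in-differences, change-in-changes, or lagged outcome unconfoundedness. We ask what this robustness costs in precision when closeness is conditional on $d$ continuous covariates and densities have smoothness $s$. With enough smoothness, a researcher who knows either the valid strategy or the close groups attains the root-$n$ rate. If neither is known, the minimax rate is exactly $n^{-2s/(4s+d)}$, the rate of nonparametric *testing*. Every rule that selects comparison groups and compares outcome levels is polynomially slower. An optimal estimator instead selects the strategy under which the comparison groups agree most. If the regions on which different groups are close have bounded perimeter, the root-$n$ rate is attainable exactly when $d=1$. We also give uniformly valid confidence intervals that need no separation between groups and have root-$n$ length at every fixed distribution.

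## 1 Introduction

A pre/post research design does not by itself say how to correct for pre-treatment differences between groups. Difference-in-differences (DiD), change-in-changes (CiC), and lagged outcome unconfoundedness (LOU) prescribe three different corrections. Callaway, Dyal, Sant'Anna and Tsyawo (2025), henceforth CDST, observe that all three corrections vanish for a close comparison group. They estimate the set of close groups and show that their estimator behaves asymptotically as though this set were known. In that sense, robustness is free.

This paper asks whether it remains free with covariates. One state may be close to the treated state among young workers, and another among older workers. CDST (Section 7.1) show that identification survives in this case, and they leave estimation with continuous covariates open.

We find that robustness then has a price, which depends on whether the close group and the valid strategy change with the covariates. When both are unknown, the minimax rates are as follows.

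| | Same close group for all $x$ | Close group varies with $x$ |
|---|---|---|
| **Same strategy for all $x$** | $n^{-1/2}$, if $2s>d+1$ | $n^{-2s/(4s+d)}$ |
| **Strategy varies with $x$** | $n^{-2s/(4s+d)}$ | $n^{-s/(2s+d)}$, up to a factor $\log n$ |

The upper right cell is the setting of CDST. Selecting groups there cannot beat $n^{-s/(2s+d)}$. Our estimator never tries to find the close groups. It uses only their existence, which guarantees that a strategy cannot be badly biased unless the comparison groups disagree under it.

We also determine how the rate improves when the close group changes only across regular boundaries, and we construct confidence intervals.

#### Related Work

Our paper belongs to a literature on inference when only some of several identification strategies are valid, surveyed by García Meixide and Ríos Insua (2026). Kang et al. (2022) take unions of confidence intervals. Bhattacharya, Ocelli and Westling (2026) weight strategies by their testable implications, under conditions that let diagnostics separate valid from invalid models. Leavitt and Hatfield (2025) choose among pre/post models using pre-treatment prediction errors. Choosing a model by a diagnostic is therefore not new. What is new, to our knowledge, is that close groups turn a diagnostic into a bias bound without any separation, and the resulting minimax rates.

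Our tools come from nonparametric statistics. The testing rate and random-sign priors are due to Ingster (see Ingster and Suslina, 2003). We estimate quadratic functionals as in Laurent (1996). Section 5 uses the moment matching method of Lepski, Nemirovski and Spokoiny (1999). Our scores are the known orthogonal scores for unconfoundedness (Robins, Rotnitzky and Zhao, 1994), DiD (Sant'Anna and Zhao, 2020), and CiC (Sun and Tchetgen Tchetgen, 2025). Our intervals follow the pretest-and-union principle of Berger and Boos (1994) and Kang et al. (2022).

## 2 Setup

### 2.1 Notation and Assumptions

There are $J\ge3$ groups. Group 1 is treated between periods 0 and 1, and the groups in $\bar{\mathcal G}=\{2,\dots,J\}$ are never treated. Covariates $X$ lie in $[0,1]^d$, $d\ge1$, and all outcomes lie in $[0,1]$.

**Assumption 1 (Sampling).** We observe $n$ i.i.d. copies of $(G,X,Y_0,Y_1)$. The outcome $Y_0$ is untreated. We have $Y_1=Y_1(1)$ if $G=1$, and $Y_1=Y_1(0)$ otherwise.

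**Assumption 2 (Smoothness and Overlap).** The observed data have a density $p_g(x,y_0,y_1)$. For each $g$, $p_g\ge1/\Lambda$, and $p_g$ has Hölder norm of order $s\ge1$ at most $\Lambda$.

For integer $s$, Hölder smoothness means that derivatives of order $s-1$ are Lipschitz. The constant $\Lambda$ is fixed and exceeds a threshold depending on $(s,d,J)$. Constants written $C$ or hidden in $\lesssim$ depend on neither $n$ nor the distribution.

Let $p_{g0}(x,y_0)$, $p_{g1}(x,y_1)$ and $\pi_g(x)$ be the marginals of $p_g$, and let $\pi=\mathrm P(G=1)$. Let $F_{g0}(\cdot|x)$ and $F_{g1}(\cdot|x)$ be the distribution functions of $Y_0$ and $Y_1(0)$ given $X=x,G=g$. Put $\mu_g(x)=\mathbb E[Y_1(0)\mid X=x,G=g]$. The target is
$$\mathrm{ATT}=\mathbb E[Y_1\mid G=1]-\frac1\pi\int\pi_1(x)\mu_1(x)\,dx .$$

### 2.2 Identification Strategies and Close Comparison Groups

Let $\mathcal K$ contain any two, or all three, of DiD, CiC and LOU. Define
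$$\begin{aligned}
m_{\mathrm{DiD},g}(x,y)&=y+\mathbb E[Y_1(0)-Y_0\mid X=x,G=g],\\
m_{\mathrm{CiC},g}(x,y)&=F_{g1}^{-1}\big(F_{g0}(y|x)\,\big|\,x\big),\\
m_{\mathrm{LOU},g}(x,y)&=\mathbb E[Y_1(0)\mid X=x,Y_0=y,G=g].
\end{aligned}$$
Strategy $k$ *holds at* $x$ if $m_{kg}(x,\cdot)$ is the same for $g=1,\dots,J$. As in CDST, this restricts all groups, close or not. Our results are unchanged if LOU is strengthened to conditional independence, which our lower bounds also satisfy.

Group $g\in\bar{\mathcal G}$ is *close at* $x$ if $F_{g0}(\cdot|x)=F_{10}(\cdot|x)$.

**Assumption 3 (Existence).** There are measurable maps $g^*$ into $\bar{\mathcal G}$ and $k^*$ into $\mathcal K$ such that, for almost every $x$, group $g^*(x)$ is close at $x$ and strategy $k^*(x)$ holds at $x$.

For $\gamma\in[0,1]$, call a map $a$ on $[0,1]^d$ *$\gamma$-regular* if
$$\mathrm{Leb}\{x:\ x,\,x+v\in[0,1]^d,\ a(x)\ne a(x+v)\}\le\Lambda\|v\|_\infty^\gamma\quad\text{for all }v\ne0 .$$
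Every measurable map is 0-regular. The case $\gamma=1$ bounds the perimeters of the regions on which the map is constant.

Let $\mathcal P$ be the set of distributions satisfying Assumptions 1–3. We study three submodels:

- $\mathcal P_0$, in which $g^*$ and $k^*$ are constant;
- $\mathcal P_G(\gamma)$, in which $k^*$ is constant and $g^*$ is $\gamma$-regular;
- $\mathcal P_K(\gamma)$, in which $g^*$ is constant and $k^*$ is $\gamma$-regular.

The setting of CDST corresponds to $\mathcal P_G(0)$. The minimax risk of a model $\mathcal M$ is
$$\mathcal R_n(\mathcal M)=\inf_{\hat\tau}\sup_{P\in\mathcal M}\mathbb E_P|\hat\tau-\mathrm{ATT}|.$$

### 2.3 Overview of the Argument

Strategy $k$, applied with comparison group $g$, imputes the counterfactual mean
$$\phi_{kg}(x)=\int m_{kg}(x,y)\,dF_{10}(y|x).$$

**Lemma 1.** *Under Assumptions 1–3, for almost every $x$, $\phi_{kg}(x)=\mu_1(x)$ whenever $k=k^*(x)$ or $g=g^*(x)$.*

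Arrange the imputations in an array with a row for each strategy and a column for each comparison group. Call a row or a column a *line*. By Lemma 1, every line contains a correct entry at each $x$, so a line whose entries nearly agree is nearly correct. If $k^*$ or $g^*$ is constant, then some fixed line agrees exactly at almost every $x$. Estimation thus reduces to testing finitely many lines for agreement. All proofs are in Appendix A.

## 3 The Price of Robustness

We start with three cases in which robustness does not affect the rate.

**Proposition 1.** *Suppose $2s>d+1$. Then $\mathcal R_n(\mathcal P_0)\asymp n^{-1/2}$. The rate $n^{-1/2}$ is also attainable on all of $\mathcal P$ by a researcher who is told either $g^*$ or $k^*$.*

Our main result concerns a researcher who is told neither.

**Theorem 1.** *Suppose $s(2s-1)>\gamma(d+1)$, which always holds if $\gamma=0$. Let $\mathcal M$ be $\mathcal P_G(\gamma)$, $\mathcal P_K(\gamma)$, or their union.*

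1. *If $d>2\gamma$, then $\mathcal R_n(\mathcal M)\asymp n^{-2(s+\gamma)/(4s+2\gamma+d)}$.*
2. *If $d=2\gamma$, then $\sqrt n\,\mathcal R_n(\mathcal M)\to\infty$ and $\mathcal R_n(\mathcal M)\lesssim n^{-1/2}\log n$.*
3. *If $d<2\gamma$, then $\mathcal R_n(\mathcal M)\asymp n^{-1/2}$.*

We write $r_n$ for the upper bound in the applicable case. With $\gamma=0$ it is $n^{-2s/(4s+d)}$, so no finite degree of smoothness restores the root-$n$ rate. Since $\gamma\le1$, that rate is attainable exactly when $d=1$ and $\gamma>1/2$.

For intuition, suppose that two comparison groups have pre-treatment means $b(x)$ and $-b(x)$ relative to a common baseline, and that the treated group has mean $|b(x)|$. One of the two is close at every $x$. If $b$ is small and oscillates quickly, the data show two seemingly identical comparison groups and a treated group above both. DiD says that this gap persists, whereas under LOU it may vanish. The comparison groups can settle the matter only once their own difference is detectable.

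The next result shows that the direct extension of CDST's approach is suboptimal, even if all post-treatment means are known. For weights $\hat w_g(x)\ge0$ that sum to one over $\bar{\mathcal G}$, put
$$\tau(\hat w)=\mathbb E[Y_1\mid G=1]-\frac1\pi\int\pi_1(x)\sum_{g\in\bar{\mathcal G}}\hat w_g(x)\mu_g(x)\,dx .$$

**Proposition 2.** *However the weights depend on the data,*
$$\sup_{P\in\mathcal P_G(\gamma)}\mathbb E_P|\tau(\hat w)-\mathrm{ATT}|\gtrsim n^{-(s+\gamma)/(2s+d)}.$$

This is polynomially slower than $r_n$ whenever $d>2\gamma$. For example, take $s=d=2$ and $\gamma=0$. A known strategy gives $n^{-1/2}$, optimal robust estimation gives $n^{-2/5}$, and group selection gives at best $n^{-1/3}$.

**Remark 3.1 (Group separation).** CDST require groups that are not close to be a positive distance from the treated group. Let
$$W_g(x)=\int|F_{g0}(y|x)-F_{10}(y|x)|\,dy.$$
Because $W_g$ is continuous, separation that is uniform in $x$ forces the set of close groups to be constant. The natural relaxation is a margin condition, $\mathrm{Leb}\{0<W_g\le z\}\le Cz^\eta$, as in Audibert and Tsybakov (2007).

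Such a condition implies regularity. At a density point $x$ of $\{W_g=0\}$, the Taylor polynomial of $F_{g0}(y|\cdot)-F_{10}(y|\cdot)$ vanishes, so $W_g(x+v)\le C\|v\|_\infty^s$. A shift by $v$ therefore changes whether $g$ is close on a set of measure $O(\|v\|_\infty^{s\eta})$. If $s\eta\le1$, this is regularity with $\gamma=s\eta$, after enlarging $\Lambda$. If $s\eta>1$, the indicator of closeness has zero weak gradient, so the close groups are almost everywhere constant.

## 4 Estimation and Inference

Split the sample into halves. From the first half, estimate $p_{g0}$, $p_{g1}$ and $\int y_1p_g\,dy_1$ by projection onto piecewise polynomials of degree below $s$, using cubes with side of order $(\log n/n)^{1/(2s+d+1)}$. Clip the first two estimates to $[1/\Lambda,\Lambda]$ and the third to $[0,\Lambda]$.

For $g\in\bar{\mathcal G}$, let $\rho_g=p_{10}/p_{g0}$ and define functions of $(x,y,z)$ by
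$$\nu_{\mathrm{DiD},g}=\frac{\pi_1(x)}{\pi_g(x)},\qquad \nu_{\mathrm{LOU},g}=\rho_g(x,y),\qquad \nu_{\mathrm{CiC},g}=\rho_g\big(x,m_{\mathrm{CiC},g}^{-1}(x,z)\big).$$
The inverse is in the second argument. Let $\hat m_{kg}$ and $\hat\nu_{kg}$ be the plug-in estimates. On the second half, of size $n_2$, form for each entry $e=(k,g)$ the score
$$Z_e=\mathbf 1\{G=1\}\,\hat m_e(X,Y_0)+\mathbf 1\{G=g\}\int_{\hat m_e(X,Y_0)}^{Y_1}\hat\nu_e(X,Y_0,z)\,dz .$$
For a line $H$, let $\bar Z_H$ be the average of $Z_e$ over $e\in H$, and set
$$\hat\tau_H=\frac1{n_2\hat\pi}\sum_i\big(\mathbf 1\{G_i=1\}Y_{1i}-\bar Z_{H,i}\big).$$
Here $\hat\pi$ is the treated share in the second half, clipped below at $1/(2\Lambda)$.

To measure disagreement, let $\Pi_\ell$ be the orthogonal projection in $L_2([0,1]^d)$ onto piecewise polynomials of degree below $s$ on dyadic cubes of side $2^{-\ell}$. Write $\Pi_\ell(x,x')$ for its kernel. With $2^L\asymp n^{2/(4s+2\gamma+d)}$, define
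$$\hat U_{He\ell}=\frac{1}{n_2(n_2-1)}\sum_{i\ne j}(Z_e-\bar Z_H)_i\,\Pi_\ell(X_i,X_j)\,(Z_e-\bar Z_H)_j,$$
$$\hat S_H=\sum_{e\in H}\sum_{\ell=0}^L2^{-\gamma\ell/2}\sqrt{\max(\hat U_{He\ell},0)} .$$
The estimator that attains $r_n$ is $\hat\tau_{\hat H}$, where $\hat H$ minimizes $\hat S_H$. For a row, $\hat S_H$ is a post-treatment placebo statistic for that strategy.

For inference, take $\lambda_n\to\infty$ with $\lambda_nr_n\to0$, and retain the lines with $\hat S_H\le\hat S_{\hat H}+\lambda_nr_n$. Let $\widehat{\mathrm{se}}_H$ be the sample standard deviation of $\mathbf 1\{G=1\}(Y_1-\hat\tau_H)-\bar Z_H$, divided by $\hat\pi\sqrt{n_2}$. Let $\mathrm{CI}$ be the smallest interval containing $\hat\tau_H\pm z_{1-\alpha/2}\,\widehat{\mathrm{se}}_H$ for every retained line.

**Theorem 2.** *Under the conditions of Theorem 1, suppose also that $2s>d+1$ and $0<\alpha<1/2$.*

1. *$\liminf_n\inf_{P\in\mathcal M}P(\mathrm{ATT}\in\mathrm{CI})\ge1-\alpha$.*
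2. *The worst-case expected length of $\mathrm{CI}$ is $O(\lambda_nr_n)$. If $d\ne2\gamma$, every interval with the coverage in part 1 has worst-case expected length $\gtrsim r_n$.*
3. *At each fixed $P\in\mathcal M$, the length of $\mathrm{CI}$ is $O_P(n^{-1/2})$. If $\tilde H$ is the first retained line in a fixed ordering, then $(\hat\tau_{\tilde H}-\mathrm{ATT})/\widehat{\mathrm{se}}_{\tilde H}\to_d\mathcal N(0,1)$.*

With $\gamma=0$, part 3 gives an asymptotically normal root-$n$ estimator for continuous covariates, with no separation or margin condition. Theorem 1 shows that no estimator can achieve that rate uniformly. The interval $\mathrm{CI}$ stays valid by widening when the data cannot distinguish lines that give different answers.

## 5 Extension: Groups and Strategies That Both Vary

If both $g^*$ and $k^*$ vary, the ATT is still identified, but no line need agree everywhere. Selecting groups then becomes nearly optimal.

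**Theorem 3.** *For all $s\ge1$,*
$$n^{-s/(2s+d)}/\log n\ \lesssim\ \mathcal R_n(\mathcal P)\ \lesssim\ n^{-s/(2s+d)}.$$
*The upper bound is attained by choosing, at each $x$, the group with the smallest estimate of $W_g(x)$.*

The improvement in Theorem 1 therefore comes from having one strategy, or one group, that works for all covariate values.

## 6 Conclusion

With continuous covariates and enough smoothness, not knowing the strategy leaves the root-$n$ rate intact, and so does not knowing the close groups. Not knowing both slows the rate to that of nonparametric testing. Close groups remain useful in this setting because they make agreement among comparison groups informative about bias.

Two logarithmic gaps remain, in Theorem 1(2) and Theorem 3. We have not treated regular boundaries when $s(2s-1)\le\gamma(d+1)$, unknown $s$ and $\gamma$, or strategies that need several pre-treatment periods.

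## Appendix A: Proofs

### A.1 Identification and Upper Bound Proofs

**Proof of Lemma 1.** For every $k$ and every group, including group 1, we have $\int m_{kg}\,dF_{g0}=\mu_g$. For CiC this is the probability integral transform. For the other two it follows from iterated expectations.

If $k=k^*(x)$, then $m_{kg}=m_{k1}$, so $\phi_{kg}=\mu_1$. If $g=g^*(x)$, then $F_{10}=F_{g0}$, so $\phi_{kg}=\mu_g$ for every $k$. Taking $k=k^*(x)$ shows that $\mu_g=\mu_1$. ∎

Put $M_e=\pi_1\phi_e=\int m_e\,p_{10}\,dy$ and $\delta_n=(\log n/n)^{s/(2s+d+1)}$. Write $\mathbb E_2$ for expectation given the first half of the sample.

**Lemma 2 (Scores).** *The Hölder norm of order $s$ of $M_e$ is at most $C$, and $|Z_e|\le C$. On an event $\mathcal E$ of probability at least $1-1/n$, determined by the first half, there are functions $\tilde M_e$ such that*
$$\mathbb E_2[Z_e\varphi(X)]=\int\tilde M_e\varphi\ \text{ for all bounded }\varphi,\qquad\|\tilde M_e-M_e\|_\infty\le C\delta_n^2 .$$

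*Proof.* Integration, multiplication, and division by functions bounded away from zero preserve Hölder bounds. This handles DiD and LOU. For CiC, the conditional outcome densities lie in $[\Lambda^{-2},\Lambda^2]$. Hence $(x,y)\mapsto(x,F_{g1}(y|x))$ is a bi-Lipschitz bijection of the cube with smoothness $s$. Since $s\ge1$, inversion and composition preserve the Hölder bound. The scores are bounded because of clipping.

Each first-half projection estimator has bias $O(\delta_n)$. Bernstein's inequality and a union bound over its coefficients give a sup-norm error of at most $C\delta_n$, on an event $\mathcal E$ of the stated probability. Clipping does not increase the error.

If $F$ has density at least $\Lambda^{-2}$ on $[0,1]$ and $\hat F$ is a continuous distribution function on $[0,1]$, then
$$|\hat F^{-1}(\hat u)-F^{-1}(u)|\le\Lambda^2\big(|\hat u-u|+\|\hat F-F\|_\infty\big).$$
Also, $\rho_g$ is Lipschitz. So on $\mathcal E$, all $\hat m_e$ and $\hat\nu_e$ have sup-norm error at most $C\delta_n$.

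Let $\tilde M_e(x)$ be $\mathbb E_2[Z_e\mid X=x]$ times the density of $X$. Suppressing $x$ and $e$, direct calculation gives
$$\tilde M-M=\begin{cases}
\pi_g\,(\hat\nu-\nu)(m-\hat m)&\text{for DiD},\\[2pt]
\int p_{g0}\,(\hat\nu-\nu)(m-\hat m)\,dy&\text{for LOU},\\[2pt]
\int p_{g0}(y)\int_{\hat m(y)}^{m(y)}\{\hat\nu(z)-\nu(m(y))\}\,dz\,dy&\text{for CiC}.
\end{cases}$$
For DiD, $m-\hat m$ does not depend on $y$. The CiC line uses $\nu(m(y))=\rho_g(y)$ and the fact that $Y_1$ and $m(Y_0)$ have the same law given $X=x,G=g$. Neither fact requires CiC to hold. Since $\nu$ is Lipschitz, each expression is $O(\delta_n^2)$. ∎

For a line $H$, let $\bar M_H$ be the average of $M_e$ over $H$, and put $R_{He}=M_e-\bar M_H$. Define
$$\tau_H=\mathbb E[Y_1\mid G=1]-\frac1\pi\int\bar M_H,\qquad S_H=\sum_{e\in H}\sum_{\ell=0}^L2^{-\gamma\ell/2}\|\Pi_\ell R_{He}\|_2 .$$

**Lemma 3 (Disagreement bounds bias).** *On $\mathcal P_G(\gamma)\cup\mathcal P_K(\gamma)$, every line satisfies*
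$$|\tau_H-\mathrm{ATT}|\le C\big(S_H+2^{-L(s+\gamma)}\big).$$
*Some line $H_0$ has $R_{H_0e}=0$ for all $e\in H_0$, and $\tau_{H_0}=\mathrm{ATT}$.*

*Proof.* For $e=(k,g)\in H$, let $A_e=\{g^*=g\}$ if $H$ is a row, and $A_e=\{k^*=k\}$ if $H$ is a column. These sets partition the cube. By Lemma 1, $M_e=\pi_1\mu_1$ on $A_e$. Therefore
$$\tau_H-\mathrm{ATT}=\frac1\pi\sum_{e\in H}\langle\mathbf 1_{A_e},R_{He}\rangle .\tag{1}$$
For $H_0$, take the row of the constant $k^*$ or the column of the constant $g^*$.

Fix $A=A_e$ and $R=R_{He}$. Let $a_\ell(x)$ be the average of $\mathbf 1_A$ over the level-$\ell$ cube containing $x$. Both $g^*$ and $k^*$ are $\gamma$-regular, so
$$\|(I-\Pi_\ell)\mathbf 1_A\|_2^2\le\|\mathbf 1_A-a_\ell\|_1\le2^{\ell d}\int_{\|v\|_\infty\le2^{-\ell}}\Lambda\|v\|_\infty^\gamma\,dv\le C2^{-\gamma\ell}.$$
The projections are nested, and $a_L$ lies in the range of $\Pi_L$. Hence
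$$\langle\mathbf 1_A,R\rangle=\langle\mathbf 1_A,\Pi_0R\rangle+\sum_{\ell=1}^L\langle(I-\Pi_{\ell-1})\mathbf 1_A,\Pi_\ell R\rangle+\langle\mathbf 1_A-a_L,(I-\Pi_L)R\rangle .$$
By Cauchy–Schwarz, all terms except the last total at most $CS_H$ in absolute value. The last is at most $C2^{-\gamma L}2^{-sL}$, because Lemma 2 gives $\|(I-\Pi_L)R\|_\infty\le C2^{-sL}$. ∎

**Lemma 4 (Estimating disagreement).** *On $\mathcal E$,*
$$\mathbb E_2|\hat S_H-S_H|\lesssim n^{-1/2}\sum_{\ell=0}^L2^{\ell(d-2\gamma)/4}+(L+1)\delta_n^2,\qquad \mathbb E_2|\hat\tau_H-\tau_H|\lesssim n^{-1/2}+\delta_n^2 .$$

*Proof.* The second bound follows from Lemma 2, as $\hat\tau_H$ is a ratio of averages of bounded variables with denominator bounded away from zero.

For the first, define $\tilde R$ from $\tilde M$ as $R_{He}$ is defined from $M$. Put $a=\|\Pi_\ell\tilde R\|_2$ and $\varepsilon=2^{\ell d/4}n^{-1/2}$. Then $\hat U=\hat U_{He\ell}$ has conditional mean $a^2$. The scores and the density of $X$ are bounded, and $\iint\Pi_\ell(x,x')^2\,dx\,dx'\le C2^{\ell d}$. Hoeffding's variance formula thus gives
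$$\mathbb E_2(\hat U-a^2)^2\le C\big(a^2/n+2^{\ell d}/n^2\big)\le C(a^2\varepsilon^2+\varepsilon^4).$$
Now
$$\big|\sqrt{\max(\hat U,0)}-a\big|\le\min\big\{|\hat U-a^2|/a,\ |\hat U-a^2|^{1/2}\big\}.$$
Use the first bound if $a\ge\varepsilon$ and the second otherwise. In both cases the expectation is at most $C\varepsilon$. Finally, $|a-\|\Pi_\ell R_{He}\|_2|\le C\delta_n^2$. Summing over $e$ and $\ell$ completes the proof. ∎

**Proof of Theorem 1 (upper bounds).** The condition $s(2s-1)>\gamma(d+1)$ is equivalent to
$$\frac{2s}{2s+d+1}>\frac{2(s+\gamma)}{4s+2\gamma+d}.$$
Therefore $(L+1)\delta_n^2\lesssim2^{-L(s+\gamma)}\lesssim r_n$. Summing the geometric series in each of the three cases shows that both bounds in Lemma 4 are $O(r_n)$.

Since $\hat S_{\hat H}\le\hat S_{H_0}$ and $S_{H_0}=0$, we have $S_{\hat H}\le2\max_H|\hat S_H-S_H|$. Lemma 3 then gives $\mathbb E_2|\hat\tau_{\hat H}-\mathrm{ATT}|\lesssim r_n$ on $\mathcal E$. The estimator is bounded, so the complement of $\mathcal E$ contributes $O(1/n)$. ∎

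**Proof of Proposition 1 (upper bounds).** Here $\delta_n^2=o(n^{-1/2})$. On $\mathcal P_0$ each $\mathbf 1_{A_e}$ is constant, so (1) gives $|\tau_H-\mathrm{ATT}|\le CS_H$ already with $L=0$. The preceding proof, with $L=0$, yields $n^{-1/2}$.

If $g^*$ is known, replace $\bar Z_H$ by $Z_{(k,g^*(X))}$ for any $k$. If $k^*$ is known, use $Z_{(k^*(X),g)}$ for any $g$. By Lemmas 1 and 2, the error is $O(n^{-1/2}+\delta_n^2)$. ∎

**Proof of Theorem 2 (except the lower bound on length).** Condition on the first half, on the event $\mathcal E$. With probability tending to one uniformly, $\hat\pi$ is not clipped. Then $\hat\pi(\hat\tau_H-\tau_H)$ is the sample mean of $\mathbf 1\{G=1\}(Y_1-\tau_H)-\bar Z_H$.

This variable is bounded and has mean $O(\delta_n^2)=o(n^{-1/2})$. Its variance is bounded below, because $\bar Z_H$ does not involve $Y_1$ when $G=1$, and Assumption 2 bounds $\mathrm{Var}(Y_1\mid X,Y_0,G=1)$ below. The sample variance is uniformly consistent. By Berry–Esseen, $(\hat\tau_H-\tau_H)/\widehat{\mathrm{se}}_H$ is uniformly asymptotically standard normal.

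By Markov's inequality, a line with $S_H=0$ is retained with probability at least $1-C/\lambda_n-1/n$. Applying this to $H_0$ proves part 1.

Every retained line has $S_H\le\lambda_nr_n+2\max_{H'}|\hat S_{H'}-S_{H'}|$, and $\widehat{\mathrm{se}}_H\le Cn^{-1/2}$. Lemmas 3 and 4 then give the upper bound in part 2.

For part 3, fix $P$. A line with all $R_{He}=0$ is retained with probability tending to one, and it has $\tau_H=\mathrm{ATT}$ by (1). Any other line has $\Pi_\ell R_{He}\ne0$ for some fixed $e$ and $\ell$. For such a line $\liminf_n S_H>0$, so it is discarded with probability tending to one. Both claims follow. ∎

**Proof of Theorem 3 (upper bound).** Take $2^\ell\asymp n^{1/(2s+d)}$. For $\varphi$ equal to $1$, $Y_1$, or $\mathbf 1\{Y_0\le y\}$, the average
$$n^{-1}\sum_i\mathbf 1\{G_i=g\}\,\varphi_i\,\Pi_\ell(X_i,x)$$
estimates $\pi_g(x)\mathbb E[\varphi\mid X=x,G=g]$ with bias $O(2^{-\ell s})$ and variance $O(2^{\ell d}/n)$. Clip these estimates to their known ranges and take ratios. This gives bounded estimates of $\pi_1(x)$, $\mu_g(x)$ and $W_g(x)$, for $g\in\bar{\mathcal G}$, with mean absolute error $O(n^{-s/(2s+d)})$ uniformly in $x$.

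Let $\hat g(x)$ minimize $\hat W_g(x)$. Some $W_g(x)$ is zero, so $W_{\hat g(x)}(x)\le2\max_g|\hat W_g(x)-W_g(x)|$. Each $m_{kg}$ is Lipschitz in $y$, so Lemma 1 and integration by parts give
$$|\mu_g(x)-\mu_1(x)|=\Big|\int m_{k^*(x),g}\,d(F_{g0}-F_{10})\Big|\le CW_g(x).$$
Thus $\int\hat\pi_1\hat\mu_{\hat g}$ estimates $\int\pi_1\mu_1$ at the stated rate. The remaining parts of the ATT are estimated by sample means. ∎

### A.2 Lower Bound Proofs

**A family of designs.** Let $u(y)=2y-1$ and $T(v)=(v+v^3)/2$. Then $\int_0^1yu(y)\,dy=1/6$ and $\kappa:=\int_0^1Tu=19/120$. Set
$$\beta_{\mathrm{DiD}}=20/19,\qquad\beta_{\mathrm{CiC}}=1,\qquad\beta_{\mathrm{LOU}}=0 .$$
For a triple $f=(a,b,c)$ of functions of $x$, define a law $Q_f$ of the observed data as follows. The variables $G$ and $X$ are independent and uniform, and $Y_1=T(V)$. Given $(G,X)$, the pair $(Y_0,V)$ has density
$$\begin{cases}
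1+a\,u(y_0)&G=1,\\
1+b\,u(y_0)+c\,u(v)&G=2,\\
1-b\,u(y_0)-c\,u(v)&G=3,\\
1&G\ge4 .
\end{cases}$$
Assumption 2 holds if $a$, $b$ and $c$ have Hölder norm at most $1/8$.

Suppose that $a=\sigma(x)b$ and $c=\beta_{k(x)}b$, where $\sigma(x)\in\{-1,1\}$ and $k(x)\in\mathcal K$. Then group 2 is close where $\sigma=1$, and group 3 is close where $\sigma=-1$. In group 1, let $(Y_0,T^{-1}(Y_1(0)))$ have density $1+a\,u(y_0)+\beta_{k(x)}a\,u(v)$.

Every group now has an untreated density of the form $1+z\,u(y_0)+\beta_{k(x)}z\,u(v)$, where only $z$ depends on the group. Strategy $k(x)$ holds at $x$ in each case:

- For DiD, the mean change is a constant plus $(\beta_{\mathrm{DiD}}\kappa-1/6)z$, and $\beta_{\mathrm{DiD}}\kappa=1/6$.
- For CiC, the two marginals are equal, so the quantile map is $T$ in every group.
- For LOU, $T^{-1}(Y_1(0))$ is uniform and independent of $(Y_0,G)$.

So Assumption 3 holds, and
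$$\mathrm{ATT}=-\kappa\int\sigma c\,dx .\tag{2}$$

**Two standard bounds.** The density of $Q_f$ is affine in $f$. So for any reference triple $\bar f$ with components bounded by $1/8$,
$$\int\frac{dQ_f\,dQ_{f'}}{dQ_{\bar f}}=1+\langle f-\bar f,f'-\bar f\rangle_{\bar f},\qquad\langle\varphi,\varphi'\rangle_{\bar f}=\int\varphi^\top\mathcal I(\bar f(x))\,\varphi'\,dx ,$$
where $\mathcal I$ is a bounded, continuous matrix function. The law $Q_{\bar f}$ need not belong to the model. If $\mathbb Q$ is the mixture of $Q_f^n$ over a prior, and $f,f'$ are independent draws from that prior, then
$$1+\chi^2(\mathbb Q,Q_{\bar f}^n)\le\mathbb E\exp\big\{n\langle f-\bar f,f'-\bar f\rangle_{\bar f}\big\}.\tag{3}$$

We also use Le Cam's bound. Suppose that two priors each give mass at least $7/8$ to a subset of $\mathcal M$, and that the ATTs on these subsets lie in intervals at distance $\Delta$. If the two mixtures are within $1/2$ in total variation, then $\mathcal R_n(\mathcal M)\ge\Delta/16$. Indeed, conditioning on the subsets leaves a distance of at most $3/4$, so any test errs with probability at least $1/8$ under one of the conditioned priors.

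**The parametric bound.** Take $f=0$, and change only the law of $Y_1(1)$ by giving $V$ the density $1+\epsilon n^{-1/2}u(v)$ in group 1. The ATT moves by $\kappa\epsilon n^{-1/2}$, and the $n$-sample chi-squared divergence is at most $e^{\epsilon^2}-1$. Both laws are in $\mathcal P_0$. For small $\epsilon$, this proves the lower bounds in Proposition 1 and Theorem 1(3).

**Proof of Theorem 1 (lower bounds in parts 1 and 2).** Fix a smooth $\psi\ge0$ with compact support in $(0,1)^d$ and $\int\psi=1$. For $1/h$ an integer, divide $[0,1]^d$ into cubes of side $h$ with corners $x_j$, and put $\psi_j(x)=\psi((x-x_j)/h)$.

Let $q=h^\gamma$. Let $\omega_j$ be i.i.d., equal to $1$ and $-1$ with probability $q/2$ each, and zero otherwise. Set
$$b=t\sum_j\omega_j\psi_j .$$
Fix distinct $k,k'\in\mathcal K$, with coefficients $\beta\ne\beta'$. We use the following pairs of priors.

- *For $\mathcal P_G(\gamma)$.* Put $\sigma=-1$ on cubes with $\omega_j=-1$, and $\sigma=1$ elsewhere. One prior uses $k$ everywhere and the other uses $k'$. Thus $f=(|b|,b,\beta b)$ or $f=(|b|,b,\beta'b)$.
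- *For $\mathcal P_K(\gamma)$.* Use $k'$ on cubes with $\omega_j=-1$, and $k$ elsewhere. One prior has $\sigma\equiv1$ and the other has $\sigma\equiv-1$. Thus $f=(\pm b,\ b,\ \beta b_+-\beta'b_-)$, where $b_+$ and $b_-$ are the positive and negative parts of $b$.

Within each pair, the priors have the same mean,
$$\mathbb Ef=tq\,f_0\sum_j\psi_j,$$
where $f_0=(1,0,0)$ in the first case and $f_0=(0,0,(\beta-\beta')/2)$ in the second.

Because $d>\gamma$, we have $qh^{-d}\to\infty$ as $h\to0$. By (2) and Chebyshev's inequality, $\mathrm{ATT}/(tq)$ converges in probability under the two priors to constants that differ by $\kappa|\beta-\beta'|$.

Also, with probability tending to one, at most $qh^{-d}$ cubes have $\omega_j=-1$. A shift by $v$ then changes membership in their union on a set of measure at most
$$2q\min(1,d\|v\|_\infty/h)\le2d\|v\|_\infty^\gamma ,$$
which gives $\gamma$-regularity. Le Cam's bound therefore yields $\mathcal R_n\gtrsim tq$, provided that $f$ obeys the Hölder bound and both mixtures are near a common $Q_{\bar f}^n$.

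For both choices of $\bar f$ below, $|\bar f|\le Ctq$. For two draws with the same $h$, the exponent in (3) is then a sum of independent terms $\zeta_j$, one for each cube, with
$$|\zeta_j|\le Cnt^2h^d\,(|\omega_j|+q)(|\omega_j'|+q).\tag{4}$$

*Case $d>2\gamma$.* Take $1/h=\lceil n^{2/(4s+2\gamma+d)}\rceil$, $t=\epsilon h^s$, and $\bar f=\mathbb Ef$. The Hölder bound holds for small $\epsilon$. We have $\mathbb E\zeta_j=0$ and $nt^2h^d\le\epsilon^2h^{d/2-\gamma}\le\epsilon^2$, so $|\zeta_j|\le1$ for small $\epsilon$. Since $\mathbb E(|\omega_j|+q)^2\le4q$,
$$\mathbb Ee^{\zeta_j}\le1+\mathbb E\zeta_j^2\le1+C\epsilon^4h^{d-2\gamma}q^2=1+C\epsilon^4h^d .$$
There are $h^{-d}$ cubes, so both chi-squared divergences are at most $e^{C\epsilon^4}-1$. For small $\epsilon$, we obtain $\mathcal R_n\gtrsim h^{s+\gamma}\asymp r_n$.

*Case $d=2\gamma$.* Fix any $B>0$. We hide the perturbation among many scales. Draw $h$ uniformly from a set $\{h_1,\dots,h_N\}$ that does not depend on $n$, and put $t=B/(q\sqrt n)$. Then $tq=B/\sqrt n$ at every scale, and $nt^2h^d=B^2$ because $q^2=h^d$. The Hölder bound holds for large $n$.

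Take the constant reference $\bar f=Bf_0/\sqrt n$. The function $\varphi_h=\sqrt n(f-\bar f)$ does not depend on $n$ and has finitely many realizations. So (3) gives
$$\limsup_n\,(1+\chi^2)\le N^{-2}\sum_{i,i'}\mathbb E\exp\langle\varphi_{h_i},\varphi'_{h_{i'}}\rangle_0 .$$

For a diagonal term, (4) gives $|\zeta_j|\le CB^2$ and $\mathbb E|\zeta_j|\le CB^2q^2=CB^2h^d$. Hence $\mathbb Ee^{\zeta_j}\le1+C_Bh^d$, and the term is at most $e^{C_B}$, where $C_B$ does not depend on $h$.

For an off-diagonal term, fix $h$ and a realization of $\varphi_h$, and let the other scale $h'$ tend to zero. The mean of the exponent tends to zero, because $\sum_j\psi_j\to1$ weakly. The centered exponent is a sum of independent terms of size $O(h'^{d/2})$, with total variance $O(h'^\gamma)$. Here $\gamma>0$, so the expectation tends to one.

Choose $N$ large, then $h_1$ small, and then each later scale sufficiently small given the earlier ones. Both chi-squared divergences become as small as we wish. Hence $\liminf\sqrt n\,\mathcal R_n\ge c_0B$, with $c_0>0$ independent of $B$. Since $B$ is arbitrary, $\sqrt n\,\mathcal R_n\to\infty$. ∎

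**Proof of Theorem 2 (lower bound on length).** Use the priors for $d>2\gamma$, or the parametric pair if $d<2\gamma$. Take $\epsilon$ small enough that the total variation distance is below $1/2-\alpha$. The priors concentrate on the model, with ATTs in two intervals at distance of order $r_n$. Under the first mixture, a valid confidence interval meets both with probability at least $1-2\alpha-(1/2-\alpha)-o(1)$, which is bounded away from zero. ∎

**Proof of Proposition 2.** The set $\mathcal K$ contains DiD or CiC. Use that strategy everywhere, so that $\beta>0$. Take $1/h=\lceil n^{1/(2s+d)}\rceil$ and $t=\epsilon h^s$. Let $\omega_j$ be independent uniform signs on a fixed set of $\lfloor h^{\gamma-d}\rfloor$ cubes, and zero elsewhere. As above, $f=(|b|,b,\beta b)$ defines a law in $\mathcal P_G(\gamma)$. By (2),
$$\tau(\hat w)-\mathrm{ATT}=\kappa\beta t\sum_{j:\,\omega_j\ne0}\int\psi_j\,\{1-\omega_j(\hat w_2-\hat w_3)\}\,dx .$$
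By (3), flipping one sign gives a chi-squared divergence of at most $e^{Cnt^2h^d}-1\le e^{C\epsilon^2}-1$. For small $\epsilon$ the total variation distance is at most $1/2$, so $\mathbb E[\omega_j(\hat w_2(x)-\hat w_3(x))]\le1/2$. The expected error is therefore at least
$$\kappa\beta th^d\lfloor h^{\gamma-d}\rfloor/2\gtrsim h^{s+\gamma}.\qquad∎$$

**Proof of Theorem 3 (lower bound).** Take $h$ and $t$ as in the last proof, and let $D=\lceil\log n\rceil$. Bernstein's polynomial inequality states that $|p'(0)|\le D\sup_{[-1,1]}|p|$ for every polynomial $p$ of degree at most $D$. By Hahn–Banach and Riesz representation, some signed measure $\Gamma_0$ on $[-1,1]$ has $\|\Gamma_0\|\le D$ and $\int p\,d\Gamma_0=p'(0)$ for all such $p$.

Let $\beta\ne\beta'$ be the coefficients of two strategies in $\mathcal K$. Writing $\delta_{\{\cdot\}}$ for a point mass, define a signed measure on triples $(\sigma,\tilde\beta,z)$ by
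$$\Gamma=\frac{(\delta_{\{1\}}-\delta_{\{-1\}})\otimes(\delta_{\{\beta\}}-\delta_{\{\beta'\}})\otimes\Gamma_0}{2\|\Gamma_0\|}.$$
Its positive and negative parts $\Gamma_\pm$ are probability measures.

Put $\xi=(\sigma z,z,\tilde\beta z)$. Every monomial in $\xi$ of degree at most $D$ integrates to zero under $\Gamma$. For degree one, this is because no coordinate involves both $\sigma$ and $\tilde\beta$. For the other degrees it follows from the choice of $\Gamma_0$. However,
$$\Big|\int\sigma\tilde\beta z\,d\Gamma\Big|\ge|\beta-\beta'|/D .$$

Draw the triples independently across cubes, from $\Gamma_+$ for one prior and from $\Gamma_-$ for the other. Set $f=t\sum_j\xi_j\psi_j$. For small $\epsilon$, both priors are supported on $\mathcal P$. By (2), their mean ATTs differ by at least $\kappa|\beta-\beta'|t/D$. The standard deviations are $O(th^{d/2})=o(t/D)$.

Condition on which cube contains each observation. The law of this allocation does not depend on $f$, and data from different cubes are then independent under each mixture. Consider a cube with $n_j$ observations. The squared $L_2$ distance between its two mixture likelihood ratios, relative to the law with $f=0$, is
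$$\iint\big(1+t^2\|\psi\|_2^2\,\xi^\top\mathcal I(0)\xi'\big)^{n_j}\,d\Gamma\,d\Gamma\le4\sum_{r>D}\binom{n_j}{r}(Ct^2)^r ,$$
because the terms with $r\le D$ vanish.

We have $\mathbb E\binom{n_j}r\le(nh^d)^r$ and $nh^dt^2\le\epsilon^2$. Summing over cubes and applying Jensen's inequality, the total variation distance between the mixtures is at most
$$h^{-d}\Big(\sum_{r>D}(C\epsilon^2)^r\Big)^{1/2}.$$
Since $h^{-d}\lesssim n$, this tends to zero once $C\epsilon^2\le e^{-4}$. Le Cam's bound gives $\mathcal R_n(\mathcal P)\gtrsim t/D\asymp n^{-s/(2s+d)}/\log n$. ∎
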